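# Limit Density and Stopping Time of Variance-Driven Swarm Deployment with a Squared Exponential Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robotic swarm can estimate a spatial field by following a target density proportional to $(V-\eta)_+$, where $V$ is the predictive variance, until $V\le\gamma$ everywhere. We determine where such a swarm measures and when it stops, in the limit of many noisy measurements. We assume a squared exponential Gaussian process prior, a bounded convex domain, a fixed swarm size and a cumulative tracking condition, which we verify for diffusing robots under an explicit velocity field. The accumulated measurement density follows a scalar differential equation driven by the equilibrium density $w$ of pluripotential theory. For $\eta=0$, the measurements distribute proportionally to $\sqrt w$, and the integrated variance is asymptotically optimal among all designs, including the leading constant. For $\eta\to0$ with $\gamma/\eta>1$ fixed, the measurements at termination distribute according to $w$. Their number does not depend on $\gamma$ to leading order, and is asymptotically $\gamma/\eta$ times the minimum needed.

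## I. Introduction

This paper studies the long-run behavior of a swarm that is deployed according to the uncertainty of its own field estimate. The deployment rule is due to Zheng and Lin [1]. A center computes the Gaussian process variance $V$, sends the robots toward the density proportional to $(V-\eta)_+$, and repeats until $\sup V\le\gamma$. The analysis in [1] concerns the tracking of a given density, and the tolerance $\eta$ is introduced there to ensure termination. We ask what experimental design the rule produces, and what the tolerance costs.

Several related rules have been analyzed. Without noise or tolerance, sampling proportionally to the variance is randomly pivoted Cholesky, for which matrix approximation bounds are known [2], [3]. With noise, information gain arguments [4] bound the variance under maximum-variance sampling by $O((\log N)^{m+1}/N)$ after $N$ measurements in $\mathbb R^m$, for the squared exponential kernel. Offline planning for a variance threshold is treated in [5]. The attraction of variance-based rules to the boundary was observed in [6] and examined numerically in [7]. These works give neither a limit distribution nor an exact constant for the rule of [1].

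Limit distributions are known for offline optimal designs in polynomial regression. D-optimal designs converge to the equilibrium measure [8], [9], and integrated variance on an interval is treated in [10]. Square-root allocation for an averaged variance is classical and goes back to Neyman. The polynomial degree $\log N/\log\log N$ that governs our problem also appears in parameter estimation for this kernel [11].

The rule of [1], however, does not solve a design problem. It adds measurements irreversibly and depends nonlinearly on $V$, which may oscillate on vanishing spatial scales. Weak convergence theorems alone therefore do not identify its limit.

Our contribution has three parts. All concern the squared exponential kernel on a bounded convex domain, and the first two assume the tracking condition of Section III.

1. We find the limit of the deployment dynamics. It is an explicit family of densities running from the normalized $\sqrt w$ to $w$. With zero tolerance, the rule attains the optimal leading constant for the integrated variance.
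2. For noise variance $s^2$ and fixed $\gamma/\eta>1$, we show that as $\eta\to0$ the rule stops after
$$
(1+o(1))\,\frac{s^2}{m!\,\eta}\Big(\frac{\log(1/\eta)}{\log\log(1/\eta)}\Big)^m
$$
measurements. The cost is thus set by $\eta$ rather than by the requested accuracy $\gamma$.
3. We give a velocity field under which any fixed number of diffusing robots satisfies the tracking condition.

Section II collects preliminaries and Section III formulates the problem. Section IV contains the results and proofs, and Section V works out the case of a rectangular workspace.

## II. Preliminaries

### A. Notation

The domain $\Omega\subset\mathbb R^m$ is open, bounded and convex, and contains the origin. Norms $\|\cdot\|_p$ and unmarked integrals refer to Lebesgue measure on $\Omega$. A *design* is a finite nonnegative measure $\mu$ on $\bar\Omega$, with mass $|\mu|$. We identify densities with measures and write
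$$
\|\nu\|_{BL}=\sup\Big\{\int\varphi\,d\nu:\ \|\varphi\|_\infty+\operatorname{Lip}\varphi\le1\Big\}.
$$
For a large real parameter $N$, put
$$
L=\frac{\log N}{\log\log N},\qquad D=D_N=\frac{L^m}{m!}.
$$
Constants $c,C>0$ may change from line to line. They do not depend on $N$, on the period index $k$, or on $\eta$.

Let $\mathcal P_d$ denote the polynomials of total degree at most $d$. For $P\in\mathcal P_d$, $d\ge1$, we use the classical Markov, Nikolskii and Chebyshev bounds
$$
\|\nabla P\|_\infty\le Cd^2\|P\|_\infty,\quad \|P\|_\infty\le Cd^m\|P\|_2,\quad |P(x)|\le e^{Cd\sqrt{\operatorname{dist}(x,\Omega)}}\|P\|_\infty. \tag{1}
$$
The coefficients of $P$ are bounded by $C^d\|P\|_\infty$.

### B. Gaussian process regression

The prior covariance is $e^{-|x-y|^2/2}$ and the noise variance is $s^2>0$. Any other fixed length scale reduces to this case by rescaling $\Omega$. The reproducing kernel Hilbert space $H$ has the orthonormal basis $g(x)x^\alpha/\sqrt{\alpha!}$, where $g(x)=e^{-|x|^2/2}$. For a design $\mu$, define
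$$
Q_\mu(f)=\|f\|_H^2+s^{-2}\int f^2d\mu,\qquad V_\mu(x)=\sup_{f\ne0}\frac{f(x)^2}{Q_\mu(f)}.
$$
When $\mu$ counts the measurement locations, $V_\mu$ is the posterior variance. It is nonincreasing in $\mu$, and $s^2/(s^2+|\mu|)\le V_\mu\le1$.

Let $t_i(\xi,\mu)$ be the eigenvalues, in decreasing order, of the form $s^{-2}\int f^2d\xi$ on the Hilbert space $(H,Q_\mu)$. Their sum is $s^{-2}\int V_\mu\,d\xi$. If $\xi\le\mu$, they are at most $1$.

**Lemma 1.** Fix $\varepsilon\in(0,1)$. The following hold for large $N$.

(a) The Taylor polynomial $P$ of degree $\lceil5L\rceil$ of $f\in H$ satisfies $\|f-P\|_\infty+\|\nabla(f-P)\|_\infty\le N^{-2}\|f\|_H$.

(b) If $|\mu|\le N^2$ and $Q_\mu(f)\le1$, then $f^2$ and $V_\mu$ have Lipschitz constants at most $CL^2\|V_\mu\|_\infty$.

(c) If $|\xi|\le NL^C$, then $\sum_{i>(1+\varepsilon)D}t_i(\xi,\mu)\le N^{-c(\varepsilon)}$ for every $\mu$. In particular, $\int V_\xi\,d\xi\le(1+o(1))s^2D$.

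(d) If $\deg P\le(1-\varepsilon)L$, then for every $\mu$ and every $x\in\bar\Omega$,
$$
(1-\varepsilon)^2\frac{P(x)^2}{V_\mu(x)}\le N^{1-\varepsilon/2}\|P\|_\infty^2+\frac{(1+\varepsilon)^2}{s^2}\int P^2d\mu. \tag{2}
$$

*Proof.* We use that $C^{\pm d}d!=N^{t+o(1)}$ when $d\sim tL$.

(a) On $\mathbb C^m$ we have $|f(z)|\le e^{|z|^2}\|f\|_H$. Cauchy's estimates bound the remainder after degree $d$, and its gradient, by $(C/d)^{d/2}\|f\|_H$ on $\Omega$.

(b) By (a) and (1), $\|\nabla f\|_\infty\le CL^2(\|f\|_\infty+N^{-2})\le CL^2\|V_\mu\|_\infty^{1/2}$. This gives the bound for $f^2$, and $V_\mu$ is the supremum of these functions.

(c) We have $t_i(\xi,\mu)\le t_i(\xi,0)$. The sum of the latter over $i>\dim\mathcal P_d$ is at most the trace on the basis vectors with $|\alpha|>d$. This trace is at most $s^{-2}|\xi|C^d/d!$. Take $d\sim tL$ with $1<t^m<1+\varepsilon$.

(d) Fix a polynomial $\psi$ with $|g\psi-1|\le\varepsilon$ on $\bar\Omega$, and test $V_\mu$ with $f=g\psi P$. The coefficient bound gives $\|f\|_H^2\le N^{1-\varepsilon/2}\|P\|_\infty^2$. ∎

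### C. Equilibrium measure

Let $K_d^\mu(x)=\sup\{P(x)^2:P\in\mathcal P_d,\ \int P^2d\mu\le1\}$. For Lebesgue measure we write $K_d(x)$, and $K_d(x,y)$ is the corresponding reproducing kernel.

The equilibrium measure $\mu_{\rm eq}$ is the normalized complex Monge–Ampère measure of the extremal function of $\bar\Omega\subset\mathbb C^m$. It is a probability measure on $\bar\Omega$. For a ball with center $x_0$ and radius $R$, its density is proportional to $(R^2-|x-x_0|^2)^{-1/2}$. For a box, it is a product of arcsine laws [12]. We need the following special case of a theorem of Berman, Boucksom and Witt Nyström.

**Lemma 2 ([13, Theorem C]).** If $\nu_d$ are probability measures on $\bar\Omega$ with $\|K_d^{\nu_d}\|_\infty=e^{o(d)}$, then $K_d^{\nu_d}\nu_d/\dim\mathcal P_d\to\mu_{\rm eq}$ weakly.

## III. Problem Formulation

A fixed number $n$ of robots move according to
$$
dX_i=v(X_i,t)\,dt+\sqrt{2\sigma}\,dW_i, \tag{3}
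$$
with reflection at $\partial\Omega$. Here $\sigma>0$ is constant and the $W_i$ are independent Wiener processes. Each robot measures every $\Delta t$ time units. The target is updated every $T$ time units, where $T/\Delta t$ is an integer, so each period yields $b=nT/\Delta t$ measurements.

Let $\mu_k$ count the measurement locations of the first $k$ periods, with $\mu_0=0$. Put $V_k=V_{\mu_k}$ and $\bar V_k=\|V_k\|_\infty$. The target density and stopping index of [1] are
$$
p_k=\frac{(V_k-\eta)_+}{Z_k},\qquad Z_k=\int(V_k-\eta)_+,\qquad k_*=\inf\{k:\bar V_k\le\gamma\}. \tag{4}
$$
Throughout, $\gamma=\lambda\eta<1$ with a fixed $\lambda>1$. We allow $\eta=0$, in which case $k_*=\infty$.

The accumulated target is $u_k=b\sum_{j<k}p_j$. We require the measurements to follow it only cumulatively.

**Assumption 1.** There are $M<\infty$ and $\kappa>0$ such that $\|\mu_k-u_k\|_{BL}\le Mk^{1-\kappa}$ for $1\le k\le k_*$.

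Sections IV-B and IV-C are deterministic, and their limits are uniform over runs with the same $M$ and $\kappa$. Section IV-D verifies the assumption for (3).

**Problem 1.** Find the limit distribution of the measurements, the resulting variance and the stopping time of (4). Compare them with those of the best possible design.

## IV. Main Results

### A. Variance of a given design

Define the scaled variance and the associated measure
$$
Y_\mu=\frac{NV_\mu}{s^2D},\qquad \beta_\mu=\frac{V_\mu\,\mu}{s^2D}.
$$
Call a family of designs *regular* if $|\mu|\le NL^C$ and $\|V_\mu\|_\infty\le L^C/N$ with a common constant $C$. The design $N\,dx$ is regular by Lemma 1(b) and (c). We write $\Sigma_\delta=\bar\Omega\setminus(1-\delta)\bar\Omega$ for the boundary layer.

**Lemma 3.** Uniformly over a regular family, as $N\to\infty$:

(a) $\beta_\mu\to\mu_{\rm eq}$ weakly;

(b) $\beta_\mu(\Sigma_\delta)\le C\sqrt\delta$ for $1/L\le\delta\le1/4$.

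*Proof.* (a) Let $d=\lfloor(1-\varepsilon)L\rfloor$ and $P\in\mathcal P_d$. Applying (2) at a maximum point of $|P|$ gives $NL^{-C}\|P\|_\infty^2\le\int P^2d\mu$. Hence Lemma 2 applies to $\mu/|\mu|$, and the first term on the right of (2) is negligible. Thus
$$
\beta_\mu\ge(1-C\varepsilon)K_d^\mu\,\mu/\dim\mathcal P_d.
$$
Letting $\varepsilon\to0$, every weak limit of $\beta_\mu$ dominates $\mu_{\rm eq}$. By Lemma 1(c) it has mass at most $1$, so it equals $\mu_{\rm eq}$.

(b) Let $J$ be the number of eigenvalues $t_i(\mu|_{\Sigma_\delta},\mu)$ that exceed $1/L$. Lemma 1(c) gives
$$
D\beta_\mu(\Sigma_\delta)\le J+2D/L+N^{-c},
$$
so it suffices to show $J\le C\sqrt\delta\,D$.

On the span of these $J$ eigenvectors, $Q_\mu(f)\le NL^C\sup_{\Sigma_\delta}f^2$. By regularity and Lemma 1(a), their Taylor polynomials of degree $d=\lceil5L\rceil$ span a $J$-dimensional space on which
$$
\|P\|_\infty\le L^C\sup\nolimits_{\Sigma_\delta}|P|.
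$$

Let $\Omega'=(1-2\delta)\Omega$. For a unit vector $e$, let $\ell_e(x)$ be the increasing affine function of $e\cdot x$ that maps $\Omega'$ onto $(-1,1)$. Let $q(x)$ be the average over $e$ of $\mathsf T_d(\ell_e(x))^2$, where $\mathsf T_d$ is the Chebyshev polynomial. Then $0\le q\le1$ on $\Omega'$.

A point $x\in\Sigma_\delta$ has distance at least $c\delta$ from $\Omega'$. Hence $\ell_e(x)\ge1+c\delta$ for a set of directions of measure at least $c\delta^{m-1}$, and $q(x)\ge L^{-C}e^{cL\sqrt\delta}$. Since $L\sqrt\delta\ge\sqrt L$, powers of $L$ can be absorbed, and (1) gives
$$
\|qP\|_{L^2(\Omega)}\ge e^{cL\sqrt\delta}\|qP\|_{L^2(\Omega')}
$$
on our $J$-dimensional space.

On $\mathcal P_{3d}$, the eigenvalues of $\|\cdot\|_{L^2(\Omega)}^2$ relative to $\|\cdot\|_{L^2(\Omega')}^2$ are all at least $1$. Their product is the ratio of the Gram determinants of the monomials, namely
$$
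\prod_{|\alpha|\le3d}(1-2\delta)^{-2|\alpha|-m}\le e^{C\delta LD}.
$$
At least $J$ of them exceed $e^{cL\sqrt\delta}$, so $J\le C\sqrt\delta\,D$. ∎

The next lemma bounds the variance of an arbitrary design from below. Its proof uses localization by fast decreasing polynomials, a standard device for Christoffel functions (see [14]).

**Lemma 4.** The measure $\mu_{\rm eq}$ has a density $w$ that is continuous on $\Omega$, bounded away from zero, and unbounded. For every nonnegative $\varphi\in C_c(\Omega)$, uniformly over $|\mu|\le CN$,
$$
\int\frac{\varphi w}{Y_\mu}\le\frac1N\int\varphi\,d\mu+o(1). \tag{5}
$$

*Proof.* Lemma 3 for the design $N\,dx$ gives $\mu_{\rm eq}(\Sigma_\delta)\le C\sqrt\delta$, so $\mu_{\rm eq}(\partial\Omega)=0$.

Let $R=\operatorname{diam}\Omega$ and $\chi_x(y)=(1-|y-x|^2/R^2)^{\lceil\varepsilon d\rceil}$. Take $x,x'\in\Omega$ at distance at least $r$ from $\partial\Omega$, with $|x-x'|\le\delta$. Let $P$ attain $K_d(x')$, and consider the polynomial $P(y+x'-x)\chi_x(y)$. Its square has integral at most $1$ over $|y-x|<r$. By (1), on the rest of $\Omega$ it is bounded by
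$$
Cd^m\exp(Cd\sqrt\delta-\varepsilon dr^2/R^2).
$$
For small $\delta=\delta(\varepsilon,r)$, it follows that $K_d(x')\le(1+o(1))K_{d+2\lceil\varepsilon d\rceil}(x)$.

Average this inequality in either variable against a mollifier of radius $\delta<r$, and apply Lemma 2. With $w_\delta$ the mollification of $\mu_{\rm eq}$, we obtain
$$
(1-C\varepsilon)w_\delta-o(1)\le K_d/\dim\mathcal P_d\le(1+C\varepsilon)w_\delta+o(1),
$$
uniformly at distance at least $2r$ from $\partial\Omega$. Thus $K_d/\dim\mathcal P_d$ is locally bounded and locally uniformly Cauchy. Its limit $w$ is continuous and is the density of $\mu_{\rm eq}$.

Since $K_d$ decreases as the domain grows, $w$ dominates the equilibrium density of the smallest ball containing $\Omega$. The boundary of this ball touches $\partial\Omega$, so $w$ is bounded away from zero and unbounded.

To prove (5), take $d=\lfloor(1-4\varepsilon)L\rfloor$ and apply (2) to $P(y)=K_d(x,y)\chi_x(y)/K_d(x)$. Here $P(x)=1$ and $\|P\|_\infty\le L^C$. On $\operatorname{supp}\varphi$ we have $Dw\le(1+C\varepsilon)K_d$. Integration in $x$ gives
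$$
\int\frac{\varphi w}{Y_\mu}\le\frac{1+C\varepsilon}N\int I\,d\mu+o(1),\qquad I(y)=\int\frac{\varphi(x)K_d(x,y)^2\chi_x(y)^2}{K_d(x)}\,dx.
$$
The region $|x-y|\ge r$ contributes at most $L^Ce^{-c\varepsilon r^2L}$ to $I(y)$. Since $\int K_d(x,y)^2dx=K_d(y)$, the rest contributes at most
$$
K_d(y)\sup_{|x-y|<r}\frac{\varphi(x)}{K_d(x)}\le\varphi(y)+\varepsilon,
$$
uniformly in $y$, for small $r$ and large $N$. Let $\varepsilon\to0$. ∎

### B. Limit density of the deployment

We begin with a rough rate. For $k<k_*$ we have $\bar V_k-\eta\ge(1-1/\lambda)\bar V_k$. By Lemma 1(b) and convexity, $V_k-\eta\ge c\bar V_k$ on a set $\Gamma_k$ of volume at least $c\log^{-2m}(k+2)$. Hence, even without Assumption 1,
$$
Z_k\ge c\,\bar V_k\log^{-2m}(k+2). \tag{6}
$$

**Lemma 5.** Under Assumption 1, for all large $k\le k_*$ and all $f\ne0$,
$$
\bar V_k\le\frac{C(\log k)^{3m+1}}k,\qquad \Big|\frac{Q_{u_k}(f)}{Q_{\mu_k}(f)}-1\Big|\le k^{-\kappa/2}.
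$$

*Proof.* By monotonicity, it suffices to prove the first bound for $k<k_*$. The sequence $\bar V_j$ is nonincreasing and lies in $[c/k,1]$ for $j\le k$. Hence there are $k/2\le i<j\le k$ with $j-i\ge ck/\log k$ and $\bar V_i\le2\bar V_j$.

For $i\le l<j$ we then have $p_l\ge c$ on $\Gamma_j$. Assumption 1 and Lemma 1(b) and (c) give
$$
\frac{ck\bar V_j}{(\log k)^{2m+1}}\le\int V_ju_j\le C(\log k)^m+Ck^{1-\kappa}(\log k)^2\bar V_j.
$$
Absorb the last term into the left side and use $\bar V_k\le\bar V_j$.

If $Q_{\mu_k}(f)=1$, Lemma 1(b) gives $|\int f^2d(\mu_k-u_k)|\le Ck^{1-\kappa}(\log k)^2\bar V_k$. This proves the second bound. ∎

We now rescale the dynamics. Put
$$
U_k=\frac{u_k}N,\qquad Y_k=Y_{\mu_k},\qquad \vartheta=\frac{N\eta}{s^2D},\qquad G_k=(Y_k-\vartheta)_+.
$$
The rule (4) becomes
$$
U_{k+1}=U_k+h_kG_k,\qquad h_k=\frac b{N\|G_k\|_1},\qquad \tau_k=\sum_{j<k}h_j. \tag{7}
$$
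Let $j<k\le\min(k_*,NL^C)$. By (6), $h_j\le L^C(j+1)/N^2$ and $\|p_j\|_\infty\le L^C$. By Assumption 1 and Lemmas 1 and 5, $\int V_ku_k\le\int V_k\,d\mu_k+C\le CD$. Therefore
$$
h_j+\|h_jG_j\|_\infty\le\frac{L^C}N,\qquad \tau_k\le L^C\frac{k^2}{N^2},\qquad \int Y_kU_k\le C. \tag{8}
$$
If $\tau_k$ is also bounded below by a positive constant, then $k\ge NL^{-C}$. Lemma 5 then shows that
$$
\mu_k\text{ and }u_k\text{ are regular, and }\ Q_{u_k}=(1+O(N^{-c}))\,Q_{\mu_k}. \tag{9}
$$

For $\theta\ge0$, let $a=a_\theta(\tau,x)$ be the positive solution of
$$
\partial_\tau a=\frac{w(x)}a-\theta,\quad a(0,x)=0,\qquad\text{that is,}\qquad \tau=\int_0^a\frac{z\,dz}{w(x)-\theta z}. \tag{10}
$$
It is increasing and concave in $\tau$, and it satisfies $w/a>\theta$. On bounded time intervals, $c\sqrt\tau\le a\le\sqrt{2\tau w}$. As $\tau\to\infty$ it increases to $w/\theta$, so its integral increases from $0$ to $1/\theta$, with $1/0=\infty$.

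**Lemma 6.** Let Assumption 1 hold, let $\vartheta\to\theta\in[0,\infty)$, and fix $\bar\tau>0$. For large $N$, the sequence $\tau_k$ passes $\bar\tau$ before the run stops, and
$$
\max_{\tau_k\le\bar\tau}\|U_k-a(\tau_k)\|_1\to0.
$$
If $\tau_k\to\tau\in(0,\infty)$, then $\|Y_k-w/a(\tau)\|_1\to0$.

*Proof.* Consider the indices $k\le\min(k_*,NL)$ with $\tau_k\le\bar\tau$. Squaring (7) and using (8) gives
$$
\|U_k\|_2^2\le C\tau_k+o(1). \tag{11}
$$
Since $\|U_k\|_1=bk/N$, these indices are $O(N)$. The restriction $k\le NL$ is therefore automatic.

*Convergence of $U_k$.* Fix $\varepsilon>0$ and a smooth $\varphi\in C_c(\Omega)$ with $0\le\varphi\le1$. Consider the Lyapunov functional
$$
E_k=\int\varphi\,(U_k-a(\tau_k))^2.
$$
For $\tau_k\ge\varepsilon$, drop the index $k$ and put $y=w/a$. Lemma 3(a) and (5) give, uniformly in $k$,
$$
\int\varphi YU=\int\varphi w+o(1),\qquad \int\varphi yU\ge\int\frac{\varphi yw}Y-o(1).
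$$
Here Assumption 1 and Lemma 1(b) let us replace $\mu_k/N$ by $U_k$. The second estimate is uniform because the test functions $\varphi y$ lie in a compact family with common support. Since $ay=w$, we obtain
$$
\int\varphi(U-a)(Y-y)\le\int\varphi\Big(2w-\frac{wy}Y-aY\Big)+o(1)=-\int\varphi\,\frac{a(Y-y)^2}Y+o(1). \tag{12}
$$

The negative term in (12) controls the effect of the threshold. We have
$$
G-\partial_\tau a=(Y-y)+(\theta-Y)_++o(1).
$$
Since $y>\theta$, Young's inequality on the set $\{Y<\theta\}$ gives
$$
(U-a)(\theta-Y)_+\le\frac{a(Y-y)^2}Y+\frac\theta{4a}(U-a)^2. \tag{13}
$$
The second-order terms in $E_{k+1}-E_k$ are $O(L^Ch_k^2)=o(h_k)$. Combining (12), (13) and $a\ge c\sqrt\tau$ yields
$$
E_{k+1}\le\big(1+Ch_k/\sqrt{\tau_k}\big)E_k+o(h_k),
$$
with $C$ independent of $\varepsilon$.

By (11), $E_k\le C\varepsilon+o(1)$ up to and including the first index with $\tau_k\ge\varepsilon$. Since $\tau^{-1/2}$ is integrable at zero, Gronwall's inequality gives $\max E_k\le C\varepsilon+o(1)$. Thus $\max E_k\to0$. Both $U_k$ and $a$ are bounded in $L^2$, so letting $\varphi\uparrow1$ gives convergence in $L^1$.

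*No early termination.* Suppose $\tau_{k_*}\le\bar\tau$ along a subsequence. Since $Y_{k_*}\le\lambda\vartheta$, inequality (5) gives $\int\varphi w\le\lambda\theta\int\varphi\sqrt{2\bar\tau w}$ for every nonnegative $\varphi\in C_c(\Omega)$. This is impossible because $w$ is unbounded.

*Convergence of $Y_k$.* The functions $G_k$ are nonincreasing in $k$. Hence, for $i<k<j$,
$$
\frac{U_j-U_k}{\tau_j-\tau_k}\le G_k\le\frac{U_k-U_i}{\tau_k-\tau_i}. \tag{14}
$$
Choose $\tau_i\to\tau-\varepsilon$ and $\tau_j\to\tau+\varepsilon$, and then let $\varepsilon\to0$. This shows that $G_k\to w/a(\tau)-\theta$ in $L^1$. The limit is positive, so the volume of $\{Y_k\le\vartheta\}$ tends to zero. The claim for $Y_k$ follows. ∎

For $0\le\theta<1$, let $\rho_\theta$ be the profile $a_\theta(\tau,\cdot)$ at the unique time when its integral is $1$. With $S=\int\sqrt w$, we have $\rho_0=\sqrt w/S$.

**Theorem 1 (Limit density).** Let Assumption 1 hold. Let $N=bk\to\infty$ with $N\eta/(s^2D_N)\to\theta\in[0,1)$. Then $k<k_*$ eventually, and
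$$
\frac{\mu_k}N\to\rho_\theta\ \text{ weakly},\qquad \frac{NV_k}{s^2D_N}\to\frac w{\rho_\theta}\ \text{ in }L^1.
$$
In particular, for $\eta=0$ we have $p_k\to\sqrt w/S$ in $L^1$, and
$$
\int V_k\ \sim\ \frac{s^2S^2D_N}N\ \sim\ \inf_{|\mu|=N}\int V_\mu.
$$

*Proof.* We have $\|U_k\|_1=1$. Apply Lemma 6 with $\bar\tau$ larger than the time that defines $\rho_\theta$. It shows that $\tau_k$ converges to that time. The two limits then follow from Lemma 6 and Assumption 1. For $\eta=0$ the scaled variance tends to $S\sqrt w$, which gives the limits of $p_k$ and $\int V_k$.

For any design of mass $N$ and any $\varphi\in C_c(\Omega)$ with $0\le\varphi\le1$, the Cauchy–Schwarz inequality and (5) give
$$
\Big(\int\sqrt{\varphi w}\Big)^2\le\int\frac{\varphi w}{Y_\mu}\int Y_\mu\le(1+o(1))\int Y_\mu.
$$
Letting $\varphi\uparrow1$ proves optimality. ∎

The infimum covers every possible set of $N$ measurement locations. No adaptive strategy, even one free of motion constraints, has a smaller leading constant.

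### C. Stopping time

Let $N_{\min}(\gamma)$ be the smallest number of measurements with which $\|V\|_\infty\le\gamma$ can be achieved. Lemma 6 places termination beyond every bounded interval of $\tau$. We must therefore bound the number of measurements taken at large $\tau$.

**Theorem 2 (Stopping time).** Let Assumption 1 hold, and let $\eta\downarrow0$ with $\gamma/\eta=\lambda>1$ fixed. Then the total number $N_*=bk_*$ of measurements satisfies
$$
N_*\sim\frac{s^2D_{1/\eta}}\eta,\qquad \frac{N_*}{N_{\min}(\gamma)}\to\frac\gamma\eta.
$$
Moreover, $\mu_{k_*}/N_*\to w$ weakly and $V_{k_*}/\eta\to1$ in $L^1$.

*Proof.* Choose the large parameter $N$ so that $N\eta=s^2D_N$. Then $\vartheta=1$ and $D_N\sim D_{1/\eta}$. Lemma 5 gives $k_*\le NL^C$, and (8) gives $\tau_{k_*}\le L^C$.

Put $\zeta=1/(6m)$. We claim that if $k<k_*$ and $\tau=\tau_k$ exceeds a suitable constant, then
$$
\tau\|G_k\|_1\le C(\tau^{-\zeta}+L^{-1/2}). \tag{15}
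$$
In this range (9) applies, and errors of order $N^{-c}$ are smaller than $\tau^{-\zeta}$. Set $\delta=\max(\tau^{-1/(2m)},1/L)$.

*Step 1: the boundary layer.* By (14) with $i=0$, we have $U_k\ge\tau G_k$. Also $Y_k\ge1$ wherever $G_k>0$. Lemma 3(b), applied to $u_k$, gives
$$
\tau\int_{\Sigma_\delta}G_k\le\int_{\Sigma_\delta}Y_kU_k\le C\sqrt\delta\le C(\tau^{-\zeta}+L^{-1/2}).
$$

*Step 2: a pointwise bound in the interior.* Let $i$ be the last index with $\tau_i\le\tau/2$, so that $\tau_i\ge\tau/3$. We show that
$$
Y_i\le1+C\tau^{-\zeta}\quad\text{on }\Omega\setminus\Sigma_\delta. \tag{16}
$$
Fix $x_0$ in this set. Let $f$ attain $V_i(x_0)$, normalized by $Q_{\mu_i}(f)=N/(s^2D)$. Then $f^2\le Y_i$ with equality at $x_0$, and (9) gives $\int f^2U_i\le2/D$. Since $U_i\ge\tau_iG_i\ge\tau_i(f^2-1)_+$,
$$
\int(|f|-1)_+^2\le\int f^2(f^2-1)_+\le\frac C{\tau D}.
$$
The Taylor polynomial $P$ of Lemma 1(a) is within $1/N$ of $f$. Hence also $\int(|P|-1)_+^2\le C/(\tau D)$.

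A cube with center $x_0$ and half-side $r=c\delta$ lies in $\Omega$. Define the trigonometric polynomial
$$
F(\phi)=P\big(x_0+r(\cos\phi_1,\dots,\cos\phi_m)\big)\prod_l\sin\phi_l.
$$
It has degree $O(L)$ and takes the value $P(x_0)$. We have $(|F|-1)_+\le(|P|-1)_+\prod_l|\sin\phi_l|$, so a change of variables gives
$$
\int_{[0,2\pi]^m}(|F|-1)_+^2\,d\phi\le\frac C{\delta^m\tau D}.
$$
Suppose $\max|F|=1+z$ with $z>0$. By Bernstein's inequality, $|F|\ge1+z/2$ on a cube of side $c\min(z,1)/L$. Therefore
$$
\min(z,1)^{m+2}\le C\delta^{-m}\tau^{-1}\le C\tau^{-1/2}.
$$
For large $\tau$ this gives $z\le C\tau^{-\zeta}$, which proves (16).

*Step 3: the interior mass.* Let $\xi=\frac12N\tau G_k\mathbf 1_{\Omega\setminus\Sigma_\delta}$ and $\Lambda=|\xi|/N$. By (14), $u_i+\xi\le u_k$. Put $t_l=t_l(\xi,u_i)$ and
$$
t_l'=t_l(\xi,u_i+\xi)=\frac{t_l}{1+t_l}.
$$
By (9), (16) and the bound $Y_k\ge1$ on the support of $\xi$,
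$$
\sum_lt_l\le(1+C\tau^{-\zeta})D\Lambda,\qquad \sum_lt_l'\ge s^{-2}\int V_{u_k}\,d\xi\ge(1-\tau^{-\zeta})D\Lambda.
$$
Since $t_l-t_l'\ge(t_l')^2$, subtraction gives $\sum_l(t_l')^2\le C\tau^{-\zeta}D\Lambda$. Apply the Cauchy–Schwarz inequality to the terms $l\le2D$, and Lemma 1(c) to the others:
$$
\tfrac12D\Lambda\le\sum_lt_l'\le CD\sqrt{\tau^{-\zeta}\Lambda}+N^{-c}.
$$
Hence $\Lambda\le C\tau^{-\zeta}$. Together with Step 1, this proves (15).

*Step 4: the terminal design.* For a fixed large $\bar\tau$, summing (15) gives
$$
\sum_{k<k_*,\ \tau_k\ge\bar\tau}h_k\|G_k\|_1\le C\bar\tau^{-\zeta}+CL^{-1/2}\log L.
$$
By Lemma 6, $\|U_{k_*}-a_1(\bar\tau)\|_1\le C\bar\tau^{-\zeta}+o(1)$. Since $a_1(\bar\tau)\uparrow w$, we conclude that $U_{k_*}\to w$ in $L^1$. Thus $N_*\sim N$ and $\mu_{k_*}/N_*\to w$.

Monotonicity and (15) give $\|(Y_{k_*}-1)_+\|_1\to0$. Inequality (5) and the bound $1-Y\le1/Y-1$ give $\int\varphi w(1-Y_{k_*})\le o(1)$ for every nonnegative $\varphi\in C_c(\Omega)$. Together these imply $V_{k_*}/\eta=Y_{k_*}\to1$ in $L^1$.

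*Step 5: the best design.* Now choose $N$ by $N\gamma=s^2D_N$. If $|\mu|\le N$ and $Y_\mu\le1$, then (5) with $\varphi\uparrow1$ gives $|\mu|\ge(1-o(1))N$.

Conversely, runs satisfying Assumption 1 with common constants exist for every $\lambda>1$, by Theorem 3 below. The proof of that theorem does not use the present one. Applying Step 4 and then letting $\lambda\downarrow1$ gives $N_{\min}(\gamma)\le(1+o(1))N$. Thus $N_{\min}(\gamma)\sim s^2D_{1/\gamma}/\gamma$, which gives the stated ratio. ∎

The run continues because the variance remains high in a thin layer near the boundary. By the time this layer reaches $\gamma$, nearly all of the domain has been measured down to $\eta$.

### D. Density tracking control

We now construct a velocity field that satisfies Assumption 1. For $k\ge k_*$, set $p_k=p_{k_*-1}$. If $J\le k+1<2J$ with $J$ a power of two, let $\delta=\frac12J^{-2\kappa}$.

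Let $X$ have density $p_k$. Let $X'$ be independent of $X$, with a fixed smooth density compactly supported in $\Omega$. Write $\tilde p_k$ for the density of $(1-\delta)X+\delta X'$. During $[kT,(k+1)T)$, apply
$$
v_k=\sigma\nabla\log\pi_k,\qquad \pi_k=(1-\delta)\tilde p_k+\frac\delta{|\Omega|}. \tag{17}
$$
This is the Langevin drift. It is also the value of the feedback law of [1] when the swarm density and a stationary reference both equal $\pi_k$. The reflected equation (3) is well posed on a convex domain [15]. The proof below follows the diminishing adaptation idea from adaptive Markov chain Monte Carlo [16].

**Theorem 3 (Tracking).** Let $\kappa=\kappa(m)>0$ be small enough. For every $n\ge1$ and all initial positions, the robots (3) under (17) satisfy Assumption 1 with a random $M$ whose expectation is bounded uniformly in $\eta$. Consequently, Theorems 1 and 2 hold in probability for these robots. For $\eta=0$, Theorem 1 holds almost surely.

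*Proof.* The functions $(V_k-\eta)_+$ decrease with $k$. For $k+1<k_*$ this gives
$$
\|p_{k+1}-p_k\|_1\le2\,\frac{Z_k-Z_{k+1}}{Z_k}\le2\log\frac{Z_k}{Z_{k+1}}.
$$
By (6) and $\bar V_k\ge c/(k+1)$, every sample path therefore satisfies
$$
\sum_{k<2J}\|p_{k+1}-p_k\|_1\le C\log(2J). \tag{18}
$$
Within one dyadic range, the definition (17) gives
$$
c\delta\le\pi_k\le C\delta^{-m},\qquad \|\pi_k-p_k\|_{BL}\le C\delta,\qquad \|v_k-v_j\|_\infty\le C\delta^{-C}\|p_k-p_j\|_1.
$$
All exponents of $\delta$ in this proof depend only on $m$.

Split the range into blocks of $\ell=\lceil J^{1/3}\rceil$ periods. The last block may be shorter and obeys the same bounds. For a block starting at $j$, let $\omega$ be the maximum of $\|p_k-p_j\|_1$ over the block. Then $\omega\le2$, and by (18) the values of $\omega$ sum to at most $C\log(2J)$.

First freeze the drift at $v_j$ during the block. Given the past, each robot is then a reflected diffusion that is reversible for $\pi_j$. By the bounds on $\pi_j$, the Poincaré and Nash inequalities of $\Omega$ hold for $\pi_j$ with constants $C\delta^{-C}$. The resulting spectral gap and heat kernel bound [17], [18] give
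$$
\sup_x\|P_t(x,\cdot)-\pi_j\|_{TV}\le C\delta^{-C}e^{-c\delta^Ct}
$$
for the transition kernel $P_t$.

Summing correlations, the number of measurements in any fixed set differs from its stationary mean by at most $C\delta^{-C}\sqrt\ell$ in root mean square. Partition $\bar\Omega$ into $O(\delta^{-m})$ cells of diameter at most $\delta$. The $BL$ distance between the block's counting measure and $b\ell\pi_j$ then has mean at most
$$
C\delta\ell+C\delta^{-C}\sqrt\ell.
$$
This distance never exceeds $2b\ell$.

By Girsanov's theorem and Pinsker's inequality, the true and frozen laws differ in total variation by at most $C\delta^{-C}(\ell\,\mathbb E\omega^2)^{1/2}$. The expectation is taken under the true law. Replacing $b\ell\pi_j$ by $b\sum p_k$ over the block costs a further $C\ell(\delta+\omega)$.

Sum over the blocks and apply the Cauchy–Schwarz inequality. The expected sum of the block discrepancies is at most
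$$
C\delta J+C\delta^{-C}\Big(\frac J{\sqrt\ell}+\ell\sqrt{J\log(2J)}\Big)\le CJ^{1-2\kappa},
$$
provided $\kappa$ is small. An unfinished block adds at most $2b\ell$. Including the earlier dyadic ranges, we obtain
$$
\mathbb E\max_{k<2J}\|\mu_k-u_k\|_{BL}\le CJ^{1-2\kappa}.
$$
Multiply by $J^{\kappa-1}$ and sum over powers of two. This bounds the expectation of $M=\sup_{k\ge1}k^{\kappa-1}\|\mu_k-u_k\|_{BL}$. The probabilistic statements follow because the deterministic limits are uniform for bounded $M$. ∎

## V. Example: A Rectangular Workspace

The limits are explicit on a box. Rescale the sides to $[0,1]$. Then $w$ is the product of $m$ Beta$(\frac12,\frac12)$ densities, and $\rho_0$ is the product of $m$ Beta$(\frac34,\frac34)$ densities. In any units,
$$
\frac{S^2}{|\Omega|}=\Big(\frac{B(3/4,3/4)^2}\pi\Big)^m\approx0.914^m.
$$
The rows of the following table come from Lemma 3(a), Theorem 1 and Theorem 2, respectively. Here $N$ is the number of measurements used.

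| Allocation | Limit law of each coordinate | Limit of $\frac N{s^2D_N}\times$ mean variance |
|---|---|---|
| Uniform density | Uniform | $1$ |
| Rule (4) with $\eta=0$ | Beta$(\frac34,\frac34)$ | $\approx0.914^m$ |
| Rule (4) at termination | Beta$(\frac12,\frac12)$ | $1$ |

On a square, as used in [1], the rule without tolerance asymptotically reduces the mean variance by about $16\%$ relative to uniform allocation. Running to termination with a positive tolerance gives up this gain in exchange for the uniform guarantee $V\le\gamma$. With $\eta=\gamma/10$, the run takes asymptotically ten times as many measurements as that guarantee requires.

## VI. Conclusion and Discussion

We determined the limit density, variance profile and stopping time of the deployment rule of [1], for a squared exponential prior on a convex domain and under cumulative tracking. The results show how to choose the tolerance. The value $\eta=0$ is asymptotically optimal for the mean-square error. A value just below $\gamma$ is nearly optimal for a uniform guarantee.

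The results are asymptotic and come without a convergence rate. Since $L$ grows slowly, they are not numerical predictions for short runs such as the simulation in [1]. Assumption 1 was verified for the velocity field (17), whose magnitude may grow like a small power of time. We have not verified it for the optimized reference model and kernel density feedback of [1]. Bounded velocities, estimated hyperparameters and kernels of finite smoothness are also outside the present analysis.
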